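# The Limits of Unsupervised Learning From Incomplete Measurements Beyond Box-Counting Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal model of box-counting dimension $k$ in $\mathbb R^n$ can be identified from incomplete measurements alone: Tachella, Chen and Davies showed that $G$ generic operators with $m>k+n/G$ rows are enough. When a signal is recovered from a known distribution, box-counting dimension can be replaced by the smaller Hausdorff dimension at no cost. In this paper, we show that model identification behaves differently, and we determine the exact cost. Generic operators single out each distribution with support of Hausdorff dimension at most $k$, among all distributions, if and only if $m>(n+k)/2$, whatever the number $G\ge2$ of operators. Below this threshold, we construct a distribution that shares its measurement distributions with a second one. Both admit error-free reconstruction, yet no reconstruction function does noticeably better than the pseudo-inverse on the pair. We also characterize the families of operators that avoid this failure. The best ones share rows and need exactly $m\ge k+1+(n-k-1)/G$ measurements, so generic operators are suboptimal by an unbounded factor. Finally, we show that the false model can be excluded by a prior bound on its dimension, which must be smaller than $m$.

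## 1 Introduction

Linear inverse problems ask for a signal $x\in\mathbb R^n$ given $m<n$ measurements of it. The missing information is supplied by a signal distribution $\mu$ with low-dimensional support $\mathcal X$. When no clean signals are available, this distribution has to be learned from data of the form

$$y_i=A_{g_i}x_i,\qquad x_i\sim\mu, \tag{1}$$

where each signal is seen once, through one of $G$ known operators $A_1,\dots,A_G\in\mathbb R^{m\times n}$.

Tachella, Chen and Davies [1, Theorem 4.2] proved that if $\mathcal X$ has box-counting dimension $k$ and $m>k+n/G$, then for almost every choice of operators

$$\hat{\mathcal X}:=\{v\in\mathbb R^n:\ A_gv\in A_g\mathcal X\text{ for all }g\}=\mathcal X. \tag{2}$$

This guarantee places no restriction on the learner. Call a distribution $\nu$ *consistent* with $\mu$ if $(A_g)_\#\nu=(A_g)_\#\mu$ for all $g$, and say that the operators *identify* $\mu$ if $\mu$ is the only consistent distribution. For compact $\mathcal X$, (2) leads to identification in this sense (see Section 2), so every method that fits the measurement distributions finds the true model.

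Box-counting dimension asks all signals to be simple at all fine resolutions. Hausdorff dimension lets the resolutions at which the model is simple vary from one signal to another, and this is all that almost sure signal recovery requires [4]. We therefore ask how far the theorem of [1] extends.

**Q1. Generic Operators.** If $k$ is only the Hausdorff dimension of $\mathcal X$, how many measurements do $G$ generic operators need to identify $\mu$?

**Q2. Operator Design.** Which families of operators identify such distributions, and can they do better than generic ones?

Our contributions are the following:

- We show that the answer to Q1 is exactly $m>(n+k)/2$, so the benefit of additional operators disappears after the second. In particular, one distribution of Hausdorff dimension zero, recoverable from a single generic measurement, is not identified by any finite number of generic operators with $m\le n/2$.
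- We show that the failure can be complete. The false model can have its own exact reconstruction function, which approximately negates the nullspace component of the true signal.
- We answer Q2 with a necessary and sufficient condition on the overlaps of the row spaces. Optimal families need $m\ge k+1+(n-k-1)/G$.
- We show that the false model can have dimension at most $m$, while for generic operators it never has dimension below $m-(n-m)/(G-1)$.

For a sense of scale, take the values $n=784$, $k=12$, $G=40$ from the MNIST experiment in [1].

| Dimension | Operators | Condition | Smallest $m$ |
|---|---|---|---|
| Box-counting | generic | $m>k+n/G$ (sufficient [1]) | 32 |
| Hausdorff | generic | $m>(n+k)/2$ (exact) | 399 |
| Hausdorff | best design | $m\ge k+1+(n-k-1)/G$ (exact) | 33 |

### 1.1 Related Work

**Model Identification.** The theory of [1] was extended to group-invariant models in [2] and is surveyed in [3]. These works use box-counting dimension, and their necessary condition for multiple operators is $m\ge n/G$. For a single subspace, the count $k+(n-k)/G$ comes from matrix completion [9]. Tachella and Davies [3] observe that measurement splitting with $2k+1$ input rows requires $G(m-2k-1)+2k+1\ge n$. Our optimal design follows the same idea with $k+1$ shared rows. What is new is the proof that overlapping rows are necessary.

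**Measures and Their Projections.** Heppes [7] determined finitely supported measures from finitely many projections, and Gröchenig and Jaming [8] treated measures on a known quadric. Tanguy, Flamary and Delon [6] use our notion of identification, and prove that generic operators identify a fixed finitely supported measure when $Gm>n$. Finite sets with equal projections are the *switching components* of discrete tomography [10]. They are built after the operators are known. Our distribution is fixed first, and must place positive mass on switching components for all the operators under consideration.

**Embedding Theorems.** Kan's appendix to [5] uses interleaved blocks of digits to show that Hausdorff dimension does not guarantee injectivity on a whole set. Barański, Gutman and Śpiewak [4], improving on [14], showed that this obstruction vanishes once a set of probability zero is discarded. We borrow Kan's idea of interleaving scales, and show that for model identification there is an obstruction which affects almost all of the mass. The finite groups in our proof have relations that are closed under deleting a generator, a device known in group theory (see [11]).

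## 2 Signal Recovery Preliminaries

Let $\mathcal R_g$ and $\mathcal N_g$ be the row space and nullspace of $A_g$, and let $\Pi_g$ be the orthogonal projection onto $\mathcal N_g$. The reflection $J_g=I-2\Pi_g$ negates the unobserved part of a signal. We write $\mathbb B$ for the closed unit ball and $\dim_H$ for Hausdorff dimension. For a distribution, $\dim_H\nu$ is the infimum of $\dim_HS$ over Borel sets with $\nu(S)=1$. Throughout, $k\ge0$ is an integer, and assumption A1 of [1] is replaced by:

**A1′** The distribution $\mu$ has compact support $\mathcal X$, and $\dim_H\mathcal X\le k$.

An *exact decoder* for a matrix $M$ under $\mu$ is a Borel function $f$ with $f(Mx)=x$ for $\mu$-almost every $x$.

**Lemma 2.1** (Theorem 3.1 in [4] and its proof). *Assume A1′ and let $d>k$. For almost every $M\in\mathbb R^{d\times n}$ and $\mu$-almost every $x$, no other point $x'\in\mathcal X$ has $Mx'=Mx$.*

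For such a matrix, returning the lexicographically smallest preimage in $\mathcal X$ is an exact decoder. Moreover,

$$\nu(\mathcal X)=1\ \text{ and }\ M_\#\nu=M_\#\mu\quad\Longrightarrow\quad\nu=\mu. \tag{3}$$

Indeed, almost every measurement has a single preimage in $\mathcal X$, so both distributions are the image of $M_\#\mu$ under the decoder. A consistent distribution is always concentrated on $\hat{\mathcal X}$. Hence (2) and (3) give identification under the hypotheses of [1].

## 3 Uniqueness of the Signal Set?

We first check whether (2) itself survives. An adaptation of Kan's construction shows that it fails even for $k=0$ and $m=n-1$.

**Proposition 3.1.** *For every $G$ there is a compact set $\mathcal X\subset\mathbb R^n$ with $\dim_H\mathcal X=0$ such that $\hat{\mathcal X}\ne\mathcal X$ for all operators $A_1,\dots,A_G$ of rank less than $n$.*

*Proof.* Let $t_1=1/4$ and $t_{j+1}=t_j^{j+1}$. Define $\mathcal X=\bigcup_g\mathcal X_g$, where

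$$\mathcal X_g=\{x\in[-2,2]^n:\ \operatorname{dist}_\infty(x,t_j\mathbb Z^n)\le t_{j+1}\text{ for all }j\equiv g \bmod G\}.$$

For infinitely many $j$, both $\mathcal X_g$ and $\mathcal X_g-\mathcal X_g$ are covered by $O(t_j^{-n})$ cubes of side $4t_{j+1}$. They therefore have Hausdorff dimension zero, and we can pick $u_g\in\mathcal N_g\setminus(\mathcal X_g-\mathcal X_g)$ with $\|u_g\|_\infty\le1$.

Every closed cube of half-side $t_j$ contains one of half-side $t_{j+1}$ centred on $t_j\mathbb Z^n-u_g$, where $g\equiv j$. Starting from $[-t_1,t_1]^n$, we obtain nested cubes whose common point $v$ has $v+u_g\in\mathcal X_g$ for all $g$. Thus $v\in\hat{\mathcal X}$. If $v$ belonged to some $\mathcal X_g$, then $u_g$ would belong to $\mathcal X_g-\mathcal X_g$. ∎

A false point need not carry any probability. By analogy with [4], one could hope that it becomes harmless once the learner uses the measurement distributions. The next section determines when this is so.

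## 4 Uniqueness of the Signal Distribution

We begin with an example that explains the threshold.

**Switching on a parallelogram.** Take $G=2$, $u_1\in\mathcal N_1$ and $u_2\in\mathcal N_2$. Moving equal masses from $\{x,\ x+u_1+u_2\}$ to $\{x+u_1,\ x+u_2\}$ changes neither measurement distribution. Suppose that, at some resolution, the model is $k$-dimensional near $x$ but fills space near $x+u_1+u_2$. By varying $u_1$ and $u_2$, we can spread the second point along $\mathcal N_1+\mathcal N_2$. The remaining directions form $\mathcal R_1\cap\mathcal R_2$, and the variation of $x$ can fill them if there are at most $k$ of them. At a much finer resolution, the two regions exchange roles. For generic operators, the condition $\dim(\mathcal R_1\cap\mathcal R_2)\le k$ reads $m\le(n+k)/2$.

We call a family of operators **$k$-separated** if $\dim(\mathcal R_g\cap\mathcal R_h)\le k$ for all $g\ne h$. A **twin** of $\mu$ is a compactly supported distribution $\nu$ together with Borel maps $\phi_1,\dots,\phi_G$ such that, for every $g$,

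$$(\phi_g)_\#\mu=\nu\qquad\text{and}\qquad A_g\phi_g(x)=A_gx\quad\text{for $\mu$-almost every }x. \tag{4}$$

A twin is consistent with $\mu$. It also inherits signal recovery: if $f_g$ is an exact decoder for $A_g$ under $\mu$, then $\phi_g\circ f_g$ is one under $\nu$. Our main theorem shows that the pairwise condition from the example is enough for any number of operators.

**Theorem 4.1.** *Let $k\le m<n$. There is a distribution $\mu$ verifying A1′ with the following property.*

*(a) For every finite $k$-separated family of operators of rank at most $m$, $\mu$ has a twin $\nu\ne\mu$ with $\dim_H\nu\le m$.*

*Furthermore, let $\varepsilon>0$ and let $\mathcal K\subset(\mathbb R^{m\times n})^G$ be a compact set of $k$-separated families of rank-$m$ operators. Then $\mu$ can be chosen as the law of a point within distance $\varepsilon$ of a uniform point of $\mathbb B$, and so that the following also holds.*

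*(b) For every family in $\mathcal K$, $\mu$ has a twin with $\dim_H\nu\le m$ and $\mathbb E_\mu\|\phi_g(x)-J_gx\|^2\le\varepsilon$ for all $g$.*

The proof is given in Appendix A. To state a matching positive result, start from the list $\mathcal R_1,\dots,\mathcal R_G$. A *merge* replaces two subspaces whose intersection has dimension greater than $k$ by their sum. The family is **$k$-linked** if some sequence of merges, possibly empty, produces $\mathbb R^n$.

**Theorem 4.2.** *Let $k<n$. For any finite family of operators, the following are equivalent.*

1. *The family is $k$-linked.*
2. *Every $\mu$ verifying A1′ is identified by $A_1T,\dots,A_GT$ for almost every $T\in\mathbb R^{n\times n}$.*
3. *Every $\mu$ verifying A1′ is identified by $A_1T,\dots,A_GT$ for at least one invertible $T$.*

*Proof.* (1 ⇒ 2). Write $P_{\mathcal R}$ for the orthogonal projection onto $\mathcal R$. Suppose that $\mu$ and $\nu$ have the same images under $P_{\mathcal R}$ and under $P_{\mathcal R'}$, and that $P=P_{\mathcal R\cap\mathcal R'}$ has an exact decoder $f$ under $\mu$. The event $P_{\mathcal R}v=P_{\mathcal R}f(Pv)$ depends only on $P_{\mathcal R}v$, so it has probability one under $\nu$ as well as under $\mu$. The same holds for $\mathcal R'$. Therefore, under both distributions,

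$$P_{\mathcal R+\mathcal R'}v=P_{\mathcal R+\mathcal R'}f(Pv)\quad\text{almost surely}. \tag{5}$$

It follows that $\mu$ and $\nu$ have the same image under $P_{\mathcal R+\mathcal R'}$.

Now fix a sequence of merges that produces $\mathbb R^n$. For invertible $T$, the same merges apply to the operators $A_gT$. Each intersection used is the row space of $MT$, for a fixed matrix $M$ with more than $k$ independent rows. By Lemma 2.1, all these matrices have exact decoders for almost every $T$. Applying (5) at each merge gives $\nu=\mu$ for any consistent $\nu$.

(2 ⇒ 3) is immediate.

(3 ⇒ 1). Let $\mu$ be the distribution of Theorem 4.1 with $m=n-1$. If the family is not $k$-linked, then neither is $(A_gT)$ for any invertible $T$. Merge its row spaces until no merge is possible. The projections onto the resulting proper subspaces form a $k$-separated family, for which $\mu$ has a twin $\nu\ne\mu$. Each row space of $(A_gT)$ lies in one of these subspaces, so $\nu$ is consistent with $\mu$ for $(A_gT)$. ∎

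The answers to Q1 and Q2 follow.

**Corollary 4.3.** *Let $k<m<n$ and $G\ge2$.*

*(i) Every $\mu$ verifying A1′ is identified by almost every family $A_1,\dots,A_G\in\mathbb R^{m\times n}$ if and only if*
$$m>\frac{n+k}{2}.$$

*(ii) A $k$-linked family of this size exists if and only if*
$$m\ge k+1+\frac{n-k-1}{G}.$$
*Otherwise, some $\mu$ verifying A1′ is identified by no family of this size.*

*Proof.* (i) Almost every family has $\dim(\mathcal R_g\cap\mathcal R_h)=\max(2m-n,0)$ for $g\ne h$. If $2m-n\le k$, Theorem 4.1(a) applies. If $2m-n>k$, draw the operators with independent standard Gaussian entries. Then $\mathcal R_1+\mathcal R_2=\mathbb R^n$, and $\mathcal R_1\cap\mathcal R_2$ is a uniformly distributed subspace of dimension greater than $k$. Lemma 2.1 and (5) give identification almost surely.

(ii) The sum of $\max(\dim\mathcal R-k-1,0)$ over the list does not increase under a merge. Hence a $k$-linked family has $n-k-1\le G(m-k-1)$. Conversely, if this holds, let all operators observe the first $k+1$ coordinates and distribute the other coordinates among them. The last claim was shown in the proof of (3 ⇒ 1). ∎

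The twins of Theorem 4.1 have dimension at most $m$, rather than at most $k$. Our last theorem shows that this cannot be improved much.

**Theorem 4.4.** *Let $k<m<n$ and $G\ge2$, and assume A1′. For almost every family $A_1,\dots,A_G\in\mathbb R^{m\times n}$, every consistent distribution $\nu\ne\mu$ verifies*
$$\dim_H\nu\ \ge\ m-\frac{n-m}{G-1}.$$

The proof is also in Appendix A. In particular, if $m>k+(n-k)/G$, then $\mu$ is the only consistent distribution of dimension at most $k$. In the range $k+(n-k)/G<m\le(n+k)/2$, generic operators thus determine the model when combined with a strong enough dimension prior. The prior $\dim_H\nu\le m$ is too weak. Under the hypotheses of [1], no prior is needed.

**Structured operators.** Theorems 4.1(a) and 4.2 allow the operators to have different numbers of rows, and their negative statements need no genericity. For instance, Theorem 4.1(a) covers any incomplete inpainting masks that pairwise share at most $k$ pixels.

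**Noisy measurements.** Adding independent noise with a fixed distribution preserves consistency, so the negative results also hold for noisy data.

## 5 Consequences for Algorithms

Part (b) of Theorem 4.1 turns non-uniqueness into a lower bound on the reconstruction error. For a Borel function $f$, define

$$\mathrm{Err}_g(f)=\tfrac12\,\mathbb E_\mu\|f(A_gx)-x\|^2+\tfrac12\,\mathbb E_\nu\|f(A_gx)-x\|^2.$$

**Corollary 5.1.** *Let $k<m\le(n+k)/2$, $G\ge2$ and $\varepsilon>0$. There is a distribution $\mu$ verifying A1′ such that the following holds with probability at least $1-\varepsilon$ over $G$ standard Gaussian operators. There is a consistent $\nu$, every operator has an exact decoder under $\mu$ and one under $\nu$, and for all $f$ and $g$,*

$$\mathrm{Err}_g(f)\ \ge\ \mathrm{Err}_g(A_g^\dagger)-\varepsilon\ \ge\ \frac{n-m}{n+2}-2\varepsilon.$$

*Proof.* Gaussian families are almost surely $k$-separated and of full rank, so we can choose $\mathcal K$ with probability at least $1-\varepsilon$. Apply Theorem 4.1(b) with a small tolerance $\varepsilon'$. Exact decoders exist almost surely by Lemma 2.1 and (4). By (4) and the parallelogram law,

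$$\mathrm{Err}_g(f)=\mathbb E_\mu\Big\|f(A_gx)-\frac{x+\phi_g(x)}2\Big\|^2+\frac14\,\mathbb E_\mu\|x-\phi_g(x)\|^2.$$

For $f=A_g^\dagger$, the first term is at most $\varepsilon'/4$, because $A_g^\dagger A_gx=(x+J_gx)/2$. The second term does not depend on $f$. As $\varepsilon'\to0$, it tends uniformly to the mean of $\|\Pi_gx\|^2$ over $\mathbb B$, which is $(n-m)/(n+2)$. ∎

The training data have the same law under $\mu$ and $\nu$, so the bound applies to any unsupervised learner at any sample size.

**Distribution Matching.** The AmbientGAN objective [12] sees a model only through its measurement distributions. It cannot prefer $\mu$ to $\nu$ unless the generator is restricted. Theorem 4.4 gives a restriction on its dimension that suffices.

**Multi-Operator Imaging.** The loss proposed in [1] is the mean of $\|y-A_g\hat x\|^2+\|\hat x-f(A_s\hat x,A_s)\|^2$, where $\hat x=f(y,A_g)$ and $s$ is a random index. Let $f$ be the exact decoder of the twin. Then $\hat x\sim\nu$, so both terms vanish. The simulated measurements $A_s\hat x$ also have exactly the distribution of the real ones, so adding a discriminator does not help. On the true signals, this decoder has about four times the squared error of the pseudo-inverse.

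**Measurement Splitting.** Splitting methods [13] predict some measurements from others. Equation (5) is a prediction of this kind from the shared rows. Theorem 4.2 thus says that, in a generic basis, iterated splitting succeeds for every family that can identify all the distributions verifying A1′.

## 6 Limitations

Our examples use very rapidly decreasing scales, and we do not suggest that image datasets have this form. They mark the limits of an identifiability theorem and do not contradict [1]. The lower bounds for distributions allow competing models of dimension up to $m$. We do not determine their smallest possible dimension within the interval from $m-(n-m)/(G-1)$ to $m$. The positive part of Theorem 4.2 holds in a generic basis, and none of the positive results addresses stability or sample complexity.

## 7 Conclusions

We determined what remains of the guarantee $m>k+n/G$ when $k$ is a Hausdorff dimension. For generic operators the exact condition becomes $m>(n+k)/2$, and below it the measurement distributions may leave even the sign of the nullspace component undetermined. The factor $1/G$ in [1] thus relies on different signals being simple at the same resolutions. Without this property, it can be restored by sharing rows between the operators or by restricting the dimension of the learned model.

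## A Proofs

We define $\mu$ as the limit of a random sequence of small moves that does not involve the operators. Given the operators, we then move a whole switching component so that a random point of its positive half has the same distribution at every step. Its negative half gives the twin.

Below, $Z$ and $Z'$ denote fresh independent uniform points of $\mathbb B$, and $d_{TV}$ is the total variation distance between laws. Two technical lemmas come first.

### A.1 Flexible switching components

Fix $G\ge1$ and $K\ge2$. Let $F$ be the group with generators $e_1,\dots,e_G$ and relations $e_g^2=1$. Let $\Gamma$ be its quotient by the intersection of the kernels of all homomorphisms $F\to\mathrm{Sym}(K)$. There are finitely many such homomorphisms, so $\Gamma$ is finite. Any $G$ involutions of a set of size $K$ define an action of $\Gamma$.

Sending every generator to the same transposition shows that the parity of a word is well defined in $\Gamma$. We call even elements *positive* and odd elements *negative*. Let $\Gamma_h$ be the subgroup generated by the $e_g$ with $g\ne h$.

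**Lemma A.1.** *If $\gamma\ne\gamma'$, then $\Gamma_h\gamma\ne\Gamma_h\gamma'$ for at least one $h$. If they also have the same sign, this holds for at least two values of $h$.*

*Proof.* Let $\rho_h:F\to F$ delete the letter $e_h$. Precomposing a homomorphism $F\to\mathrm{Sym}(K)$ with $\rho_h$ gives another one. Hence $\rho_h$ descends to $\Gamma$, where it fixes every element of $\Gamma_h$.

Suppose that $\gamma'\gamma^{-1}\in\Gamma_h$ for all $h$ in a set $H$. Applying these $\rho_h$ in turn writes $\gamma'\gamma^{-1}$ as a word in the generators outside $H$. If $H$ contains every index, then $\gamma'=\gamma$. If $H$ misses only $g$, then $\gamma'\in\{\gamma,e_g\gamma\}$. ∎

A *configuration* is a tuple of *vertices* $\omega=(\omega_\gamma)_{\gamma\in\Gamma}$ of the form

$$\omega_\gamma=c+\sum_{h=1}^Gu_h(\Gamma_h\gamma),$$

where $c\in\mathbb R^n$ and $u_h$ maps cosets to $\mathcal N_h$. Configurations form a vector space that contains the constant tuples. Since $e_g\in\Gamma_h$ for $h\ne g$,

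$$A_g\,\omega_{e_g\gamma}=A_g\,\omega_\gamma. \tag{6}$$

Let $U$ be the random configuration with $c=0$ in which each $u_h(\Gamma_h\gamma)$ is an independent copy of $\Pi_hZ$. For a given $\gamma$, let $U^\gamma$ be obtained from $U$ by setting $u_h(\Gamma_h\gamma)=0$ for all $h$. Its vertex $\gamma$ is zero, and its vertices have norm at most $G$.

### A.2 Sheets

For $0\le d<n$, let $Y^{(d)}=\sum_{i=1}^d(\tau_i,\tau_i^2,\dots,\tau_i^n)$, with independent $\tau_i$ uniform on $[0,1]$. Its support $S_d$ is compact, has Hausdorff dimension at most $d$, and lies in $n^2\mathbb B$.

Let $\mathcal P_d$ be the set of pairs of orthogonal projections whose ranges together span at least $n-d$ dimensions. It is open in the compact space of all pairs of orthogonal projections. A $k$-separated family of rank at most $m$ has $(\Pi_g,\Pi_h)\in\mathcal P_k$ for $g\ne h$, and $(\Pi_g,0)\in\mathcal P_m$.

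**Lemma A.2.** *Let $W=Y^{(d)}+\Pi Z+\Pi'Z'$. Then $d_{TV}(W+v,W)\to0$ as $v\to0$, uniformly for $(\Pi,\Pi')$ in any compact subset of $\mathcal P_d$.*

*Proof.* Fix a pair in $\mathcal P_d$ and write $W=\Phi(\tau,Z,Z')$. The tangent vectors of the curve $(\tau,\dots,\tau^n)$ span $\mathbb R^n$, so $d$ of them span $\mathbb R^n$ together with the ranges of $\Pi$ and $\Pi'$. Some $n\times n$ minor of $D\Phi$ is therefore a nonzero polynomial, and $\Phi$ is a submersion on an open set of full probability.

Given $\alpha>0$, choose a smooth function $\chi\ge0$, compactly supported in this open set, that lies below the density of $(\tau,Z,Z')$ and has integral at least $1-\alpha$. By a partition of unity and the inverse function theorem, the image of $\chi$ under $\Phi$ has a $C^1$ density. Its support and gradient remain bounded for all pairs in a neighbourhood of the fixed one. On this neighbourhood, $d_{TV}(W+v,W)\le\alpha+C\|v\|$. Finitely many such neighbourhoods cover the compact set. ∎

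### A.3 Construction of the signal distribution

The construction has the following inputs, which are arbitrary for part (a) and will be specified for part (b):

- numbers $\varepsilon_0,\eta_0\in(0,1/4]$ and an integer $G_0\ge1$;
- for $d\in\{k,m\}$, compact sets $\mathcal P_{d,0}\subset\mathcal P_{d,1}\subset\cdots$ with union $\mathcal P_d$.

Put $\varepsilon_j=2^{-j}\varepsilon_0$ and $G_j=G_0+j$.

**Rounds.** The steps $j=1,2,\dots$ are grouped into rounds. If $j_0=0$, or if a round has just ended at step $j_0$, cover $2\mathbb B$ by finitely many open balls of radius $\eta_{j_0}$. The next round spends two steps on each ball, first a *positive* step and then a *negative* one. Let $Q_j$ be the ball of step $j$, and let $2Q_j$ be the concentric ball of twice the radius. Put $d_j=k$ at positive steps and $d_j=m$ at negative steps. At step $j$, $Y$ denotes a fresh copy of $Y^{(d_j)}$.

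**Scales.** Given $\eta_{j-1}$, set $\sigma_j=\eta_{j-1}/4$ and make the following choices in order.

**(S1)** Choose $s_j>0$ such that $(1+n^2+G_j)s_j\le\sigma_j$, and such that $d_{TV}(\sigma_jZ+v,\sigma_jZ)\le\varepsilon_j$ whenever $\|v\|\le(n^2+G_j)s_j$.

**(S2)** Using Lemma A.2 with $d=d_j$, choose $0<t_j\le s_j$ such that $d_{TV}(s_jW+v,s_jW)\le\varepsilon_j$ for $\|v\|\le t_j$ and all pairs in $\mathcal P_{d_j,j}$.

**(S3)** Partition $[-2,2)^n$ into $M_j$ cubes of diameter at most $t_j$, and fix an integer $q_j\ge M_j^{G_j}/\varepsilon_j$. In each cube $D$, choose *anchors* $a_{D,1},\dots,a_{D,q_j}$. The *sheet* of an anchor $a$ is $a+s_jS_{d_j}$. We require that $a+s_jY$ almost surely avoids the sheets of all other anchors. Since $S_{d_j}$ is Lebesgue null, Fubini's theorem shows that almost every choice of anchors has this property.

**(S4)** Choose $0<\eta_j\le\sigma_j/j^2$ so small that:

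- for each anchor $a$, the point $a+s_jY$ is within $2\eta_j$ of another sheet with probability at most $\varepsilon_j$;
- the closed $\eta_j$-neighbourhood $H_j$ of the union of the sheets has a cover with $\sum\operatorname{diam}^{d_j+1/j}\le2^{-j}$.

The last requirement can be met because the union of the sheets is compact and has dimension at most $d_j$. By summing the tails of these covers, we obtain

$$\dim_H\limsup_{j\text{ positive}}H_j\le k,\qquad\dim_H\limsup_{j\text{ negative}}H_j\le m. \tag{7}$$

**The random signal.** Let $x^0$ be uniform on $\mathbb B$. If step $j$ is negative or $x^{j-1}\notin2Q_j$, set $x^j=x^{j-1}+\sigma_jZ$. Otherwise, let $D$ be the cube containing $x^{j-1}+\sigma_jZ$, draw $V$ uniformly from $\{1,\dots,q_j\}$, and set

$$x^j=a_{D,V}+s_jY. \tag{8}$$

Step $j$ moves the point by at most $2\sigma_j=\eta_{j-1}/2$. The total movement after step $j$ is therefore at most $\eta_j$. Let $\mu_j$ be the law of $x^j$, and let $\mu$ be the law of the limit $x^\infty$.

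The radius of $Q_j$ is at least $\eta_{j-1}$, so $x^\infty\in Q_j$ implies $x^{j-1}\in2Q_j$. At a positive step, this implies $x^\infty\in H_j$. Hence the open set $Q_j\setminus H_j$ misses the support $\mathcal X$ of $\mu$. Every point of $\mathcal X$ lies in $Q_j$ for infinitely many positive steps, so (7) shows that $\mu$ verifies A1′.

### A.4 Construction of the twin

Let $\gamma^*$ be a uniformly random positive element of $\Gamma$, independent of all configurations below.

**Lemma A.3.** *Consider a $k$-separated family of $G$ operators of rank at most $m$. Let $j_0$ be zero or the last step of a round. Suppose that $G\le G_{j_0}$, that $(\Pi_g,\Pi_h)\in\mathcal P_{k,j_0}$ for $g\ne h$, and that $(\Pi_g,0)\in\mathcal P_{m,j_0}$ for all $g$. Let $\tilde\omega$ be a random configuration with vertices in $\frac32\mathbb B$ such that:*

*(i) the law of each positive vertex is within $\beta$ of $\mu_{j_0}$ in total variation;*

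*(ii) with probability at least $1-\beta$, the vertices are pairwise more than $6\eta_{j_0}$ apart.*

*Then there are a twin of $\mu$ with $\dim_H\nu\le m$ and a random configuration $\omega^\infty$, with vertices in $2\mathbb B$, such that*

$$\omega^\infty_{\gamma^*}\sim\mu,\qquad\omega^\infty_{e_g\gamma^*}=\phi_g(\omega^\infty_{\gamma^*})\quad\text{almost surely}. \tag{9}$$

*On an event of probability at least $1-|\Gamma|(\beta+\varepsilon_{j_0})$, we have $\|\omega^\infty_\gamma-\tilde\omega_\gamma\|\le\eta_{j_0}$ for all $\gamma$. Outside this event, $\omega^\infty$ is constant.*

*Proof.* We build configurations $\omega^j$ for $j\ge j_0$ such that $\omega^j_{\gamma^*}$ has law exactly $\mu_j$.

**Correcting a proposal.** Suppose that a random configuration $\tilde\omega^j$ is proposed, and let $\tilde\mu$ be the law of $\tilde\omega^j_{\gamma^*}$. Let $\theta\le1$ be the density of $\min(\tilde\mu,\mu_j)$ with respect to $\tilde\mu$. Keep the proposal with probability $\min_{\gamma\text{ positive}}\theta(\tilde\omega^j_\gamma)$. The kept part of $\tilde\mu$ is at most $\theta\tilde\mu\le\mu_j$. If the proposal is rejected, replace it by a constant configuration whose value is drawn from the normalized remainder of $\mu_j$. The result $\omega^j$ has $\omega^j_{\gamma^*}\sim\mu_j$, and

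$$\mathbb P(\text{rejection})\le\sum_{\gamma\text{ positive}}\mathbb E\,[1-\theta(\tilde\omega^j_\gamma)]=\frac{|\Gamma|}2\,d_{TV}(\tilde\mu,\mu_j). \tag{10}$$

At time $j_0$, we propose $\tilde\omega$ and also reject it whenever the separation in (ii) fails. The probability of rejection is at most $|\Gamma|\beta$.

**The proposal at step $j>j_0$.** Write $\omega=\omega^{j-1}$. Call $\gamma$ *active* if it has the sign of the step and $\omega_\gamma\in2Q_j$, except that a constant configuration has no active element at a negative step. If no element is active, translate all vertices by the same vector $\sigma_jZ$. If $\gamma$ is active, let $D$ be the cube containing $\omega_\gamma+\sigma_jZ$, and propose

$$\tilde\omega^j_{\gamma'}=\omega_{\gamma'}+(a_{D,V}+s_jY-\omega_\gamma)+s_jU^\gamma_{\gamma'},\qquad\gamma'\in\Gamma. \tag{11}$$

The last term is omitted if $\omega$ is constant, so constant configurations stay constant. The index $V$ is specified below.

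By (S1), the proposal moves each vertex by at most $2\sigma_j$. As long as no rejection has occurred, the vertices therefore remain more than $4\eta_{j_0}\ge\operatorname{diam}(2Q_j)$ apart, and at most one element is active. After a rejection, the configuration is constant and (11) does not depend on which active element is used. So the proposal is well defined, and all vertices remain in the interior of $2\mathbb B$.

**Choice of $V$.** At a negative step, take $V=1$. At a positive step, we use $V$ to record where the neighbours of the active vertex are. Define its *label* $L$ as the list of the cubes containing $\omega_{e_1\gamma},\dots,\omega_{e_G\gamma}$.

For each cube $D$, consider the conditional distribution of the label, given that $\gamma^*$ is active and that its cube is $D$. Divide $[0,1)$ into consecutive intervals, one per label, with these probabilities as lengths. Draw $\zeta$ uniformly from the interval of the actual label, and put $V=1+\lfloor q_j\zeta\rfloor$. This rule uses only $(D,L)$ and fresh randomness, so the configurations remain independent of $\gamma^*$.

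Given that $\gamma^*$ is active and given $D$, the index $V$ is uniform. Moreover, $(D,V)$ determines $L$ except for at most $M_j^G\le\varepsilon_jq_j$ values of $V$, which we call *ambiguous*.

**The proposal is accurate.** We compare $\tilde\omega^j_{\gamma^*}$ with one step of the random signal started from $\omega_{\gamma^*}\sim\mu_{j-1}$. On the event that $\gamma^*$ is active, the two have the same distribution, by (8) and the uniformity of $V$. On the complementary event, the random signal moves by $\sigma_jZ$. The proposal does the same if no element is active.

In the remaining case, $\omega$ is not constant and some $\gamma\ne\gamma^*$ is active. The vertex $\gamma^*$ then moves by

$$\sigma_jZ+v+s_j(Y+U^\gamma_{\gamma^*}),\qquad v=a_{D,V}-\omega_\gamma-\sigma_jZ,\qquad\|v\|\le t_j.$$

The vector $U^\gamma_{\gamma^*}$ is a sum of independent copies of $\Pi_hZ$, one for each $h$ with $\Gamma_h\gamma\ne\Gamma_h\gamma^*$. By Lemma A.1, there are at least two such indices at a positive step and at least one at a negative step. So $Y+U^\gamma_{\gamma^*}$ is a variable $W$ covered by (S2), plus an independent term.

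Conditionally on $(\omega,\gamma^*,Z,V)$, deleting $v$ thus changes the law of the move by at most $\varepsilon_j$. Next, conditionally on $(\omega,\gamma^*,Y,U^\gamma)$, deleting $s_j(Y+U^\gamma_{\gamma^*})$ changes it by at most $\varepsilon_j$, by (S1). Only $\sigma_jZ$ is left. Hence $d_{TV}(\tilde\mu,\mu_j)\le2\varepsilon_j$, and (10) bounds the probability of rejection at step $j$ by $|\Gamma|\varepsilon_j$.

**The limit.** The rejection probabilities sum to at most $|\Gamma|(\beta+\varepsilon_{j_0})$. By the Borel–Cantelli lemma, only finitely many rejections occur, so $\omega^j$ converges almost surely to a configuration $\omega^\infty$ with $\omega^\infty_{\gamma^*}\sim\mu$. The event in the statement is that no rejection occurs.

Let $\nu$ be the law of a uniformly chosen negative vertex of $\omega^\infty$. This is the law of $\omega^\infty_{e_g\gamma^*}$ for every $g$. If a rejection occurs, then $\omega^\infty$ is constant and its value lies in $\mathcal X$ almost surely. If none occurs, a negative vertex whose limit lies in $Q_j$, for a negative step $j>j_0$, was active at that step. Its limit therefore lies in $H_j$. By (7), $\dim_H\nu\le m$.

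**The maps $\phi_g$.** Let $x\in2\mathbb B$, and let $j>j_0$ be a positive step with $x\in Q_j$. Find the sheet of step $j$ nearest to $x$, and read the label from its index $(D,V)$. Resolve ties and ambiguities in a fixed way. Let $\phi_{g,j}(x)$ be the centre of the $g$th cube of this label. Define $\phi_g(x)$ as the limit along these steps when it exists, and as $x$ otherwise. This is a Borel map.

Call a positive step *bad* if $\gamma^*$ is active and either $V$ is ambiguous or $a_{D,V}+s_jY$ is within $2\eta_j$ of another sheet. This has probability at most $2\varepsilon_j$. Almost surely, there is thus a time after which no step is bad and no rejection occurs.

Consider a later positive step with $x=\omega^\infty_{\gamma^*}\in Q_j$. At this step $\gamma^*$ was active, and $x$ is within $\eta_j$ of $a_{D,V}+s_jY$. The nearest sheet is therefore the correct one, and the label is read correctly. It follows that $\|\phi_{g,j}(x)-\omega^\infty_{e_g\gamma^*}\|\le t_j+\eta_{j-1}$, which tends to zero. This proves (9). Together with (6), it gives (4). ∎

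### A.5 Proof of Theorem 4.1

Part (b) needs a starting configuration whose edges are approximate reflections.

**Lemma A.4.** *Given $m<n$, $G$ and $\alpha>0$, there is a $K$ with the following property. For any $G$ operators of rank $m$, there is a random configuration $\omega$ with every vertex uniform on $\mathbb B$ and*

$$\mathbb P\big(\|\omega_{e_g\gamma}-J_g\omega_\gamma\|>\alpha\big)\le\alpha\qquad\text{for all }g,\gamma.$$

*Proof.* Let $r=n-m$ and $b>0$. Let the columns of $O_g\in\mathbb R^{n\times r}$ be an orthonormal basis of $\mathcal N_g$ multiplied by $b$. Put $\Omega=(\{1,\dots,\Lambda\}^r)^G$ for an integer $\Lambda\ge2$, and let $K=|\Omega|$. For $c\in\mathbb R^n$ and $z\in(\mathbb Z^r)^G$, write $x(c,z)=c+\sum_hO_hz_h$.

Fix $c$ and $g$. Let $O_gw$ be a nearest point of the lattice $O_g\mathbb Z^r$ to $-2\Pi_g(c+\sum_{h\ne g}O_hz_h)$, with ties resolved in a fixed way. Since $w$ does not depend on $z_g$, replacing $z_g$ by $w-z_g$ is an involution $z\mapsto z'$. It verifies

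$$\|x(c,z')-J_gx(c,z)\|\le b\sqrt n.$$

Let $e_g$ act on $\Omega$ by exchanging $z$ and $z'$ whenever both lie in $\Omega$ and both $x(c,z)$ and $x(c,z')$ lie in $\mathbb B$, and by fixing all other points. For each $c$, this defines an action of $\Gamma$ on $\Omega$.

Draw $(c,z)$ uniformly from $\{(c,z)\in\mathbb R^n\times\Omega:\ x(c,z)\in\mathbb B\}$, and set $\omega_\gamma=x(c,\gamma z)$. This is a configuration, because $\Gamma_h$ does not change the $h$th component of any point of $\Omega$. Each pair $(c,\gamma z)$ has the same law as $(c,z)$. Under this law, $x(c,z)$ is uniform on $\mathbb B$ and $z$ is uniform on $\Omega$.

If $\|x(c,z)\|\le1-b\sqrt n$, then $x(c,z')\in\mathbb B$ and $\|z'_g-z_g\|\le2/b$. In this case $e_gz=z'$, unless $z_g$ is within $2/b$ of the boundary of its box. It is therefore enough to take $b$ small and then $\Lambda$ large, independently of the operators. ∎

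*Proof of Theorem 4.1.* Let $\mu$ be the distribution of Section A.3.

**Part (a).** Take $K=2$. Then $\Gamma=\{0,1\}^G$ with addition modulo 2, and configurations are parallelepipeds $\omega_\gamma=c+\sum_h\gamma_hu_h$ with edges $u_h\in\mathcal N_h$. Choose $w_h\in\mathcal N_h$ with $\|w_h\|=2^{-h}$, and a vector $\xi$ with $\xi^\top w_h\ne0$ for all $h$. Let $j_0$ be the last step of a late round, and put

$$\tilde\omega_\gamma=x+j_0\eta_{j_0}\sum_h\gamma_hw_h,\qquad x\sim\mu_{j_0}.$$

The vertices are at least $2^{-G}j_0\eta_{j_0}$ apart. Each differs from $x$ by a fixed vector of norm at most $\sigma_{j_0}/j_0$. Since step $j_0$ is negative, $\mu_{j_0}$ is a convolution with the law of $\sigma_{j_0}Z$. Hence, for all sufficiently late rounds, Lemma A.3 applies with a value of $\beta$ that tends to zero. It gives a twin with $\dim_H\nu\le m$.

To see that $\nu\ne\mu$, use the finite difference identity

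$$\sum_\gamma(-1)^{\gamma_1+\dots+\gamma_G}(\xi^\top\omega_\gamma)^G=(-1)^G\,G!\prod_h\xi^\top u_h.$$

For $\omega^\infty$, this quantity vanishes outside the event of Lemma A.3. On that event, each edge is within $2\eta_{j_0}$ of $j_0\eta_{j_0}w_h$. For large $j_0$, the event has positive probability and the product has a fixed nonzero sign on it. Taking expectations shows that $(\xi^\top x)^G$ has different means under $\mu$ and $\nu$.

**Part (b).** We choose the inputs of Section A.3 in the following order.

1. Take $\alpha\le\min(\varepsilon,1/4)$ with $25\alpha^2+48\alpha\le\varepsilon$.
2. Take $K$ from Lemma A.4, and put $\beta=\varepsilon_0=\alpha/|\Gamma|$ and $G_0=G$.
3. Take $0<s\le\alpha/G$ such that $d_{TV}(Z+v,Z)\le\beta$ for $\|v\|\le Gs$.
4. Take $0<\eta_0\le\alpha$ with $12C_n|\Gamma|^2\eta_0/s\le\beta$, where $C_n$ bounds the density of one coordinate of $Z$.
5. Let $\mathcal P_{k,0}$ contain the pairs $(\Pi_g,\Pi_h)$, $g\ne h$, and let $\mathcal P_{m,0}$ contain the pairs $(\Pi_g,0)$, for all families in $\mathcal K$. These pairs form compact sets, because $\Pi_g$ is continuous on matrices of full rank.

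None of these choices depends on a particular family. Also, $\|x^\infty-x^0\|\le\eta_0\le\varepsilon$.

Given a family in $\mathcal K$, take $\omega$ from Lemma A.4 and set $\tilde\omega=\omega+sU$, with $U$ independent of $\omega$. Condition (i) of Lemma A.3 holds with $j_0=0$ by the choice of $s$. For $\gamma\ne\gamma'$, Lemma A.1 shows that $\tilde\omega_\gamma-\tilde\omega_{\gamma'}$ contains a term $s\Pi_hZ$ that is independent of all its other terms. Projecting onto a unit vector of $\mathcal N_h$ gives

$$\mathbb P\big(\|\tilde\omega_\gamma-\tilde\omega_{\gamma'}\|\le6\eta_0\big)\le12C_n\eta_0/s.$$

Condition (ii) follows by a union bound.

Apply Lemma A.3. With probability at least $1-2\alpha$, each vertex of $\omega^\infty$ is within $Gs+\eta_0\le2\alpha$ of the corresponding vertex of $\omega$. Hence $\|\omega^\infty_{e_g\gamma^*}-J_g\omega^\infty_{\gamma^*}\|\le5\alpha$ with probability at least $1-3\alpha$. This norm never exceeds $4$, so (9) gives

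$$\mathbb E_\mu\|\phi_g(x)-J_gx\|^2\le25\alpha^2+48\alpha\le\varepsilon.\qquad∎$$

### A.6 Proof of Theorem 4.4

The claimed bound equals $(Gm-n)/(G-1)$, and there is nothing to prove unless it is positive. Fix a rational $\ell>0$ below it. Fix also a half-open dyadic cube $D_0$ whose closure misses $\mathcal X$, and draw the operators with independent standard Gaussian entries.

For a dyadic cube $D\subset D_0$ with side $r=2^{-i}$, $i\ge1$, and centre $v_D$, define

$$p_g(D)=\mu\{x:\ \|A_g(x-v_D)\|\le ir\}.$$

The distances $\|x-v_D\|$ are bounded below for $x\in\mathcal X$, so $\mathbb E\,p_g(D)\le C(ir)^m$. By independence of the operators,

$$\mathbb E\sum_i\sum_Dr^{-(G-1)\ell}\prod_gp_g(D)\le C'\sum_ii^{Gm}\,2^{-i(Gm-n-(G-1)\ell)}<\infty. \tag{12}$$

Almost surely, the double sum is finite for all the countably many choices of $\ell$ and $D_0$, and Lemma 2.1 applies to $A_1$. Fix such a family.

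Let $\nu$ be consistent with $\mu$, with $\dim_H\nu<\ell$ for one of these values of $\ell$. When $i\ge\sqrt n\max_g\|A_g\|$, consistency gives $\nu(D)\le p_g(D)$ for every $g$. Call $D$ *heavy* if $\nu(D)\ge r^\ell$. Every sufficiently small heavy cube then verifies

$$\nu(D)\le r^{-(G-1)\ell}\,\nu(D)^G\le r^{-(G-1)\ell}\prod_gp_g(D).$$

By the finiteness of the sum in (12) and the Borel–Cantelli lemma, $\nu$-almost every point of $D_0$ lies in only finitely many heavy cubes.

For a given $i_0$, restrict $\nu$ to the points of $D_0$ that lie in no heavy cube of side at most $2^{-i_0}$. This restriction gives mass at most $r^\ell$ to every sufficiently small dyadic cube of side $r$. It therefore vanishes on sets of Hausdorff dimension less than $\ell$. Since $\nu$ is concentrated on such a set, the restriction is zero. Letting $i_0\to\infty$ gives $\nu(D_0)=0$.

The cubes $D_0$ cover the complement of $\mathcal X$, so $\nu(\mathcal X)=1$. By (3), $\nu=\mu$. ∎
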